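# For How Many Rewards Does the Approximation Error Blow Up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore, Szepesvári and Weisz (2020) showed that if $d$ linear features approximate the rewards of a bandit with uniform error $\varepsilon$, then a few queries find an $O(\varepsilon\sqrt d)$-optimal action, and that for some rewards the factor $\sqrt d$ is essentially necessary. We ask how many such rewards there are. For every feature matrix, a learner making $O(d\log\log d)$ queries finds a $\lambda\varepsilon$-optimal action for all reward parameters outside a fraction $(C\varepsilon d^2/\lambda)^{c\lambda^2}$. This holds for all $\lambda\ge 13$ at once, with the misspecification chosen adversarially after the parameter. Among learners with polynomially many queries, both the exponent $\lambda^2$ and the threshold $\varepsilon\approx\lambda/d^2$ are optimal up to logarithmic factors. For non-adaptive learners the exponent is at most one. On average over rewards, the factor $\sqrt d$ can also be replaced by $1+\varepsilon d^2$ in the regret of stochastic bandits, and a similar improvement holds for planning in approximately linear MDPs.

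## 1 Introduction

Lattimore et al. (2020), building on Du et al. (2020), identified the price of learning with features that are only approximately correct. If the reward vector is $\mu=\Phi\theta+\Delta$ with $\theta\in\mathbb R^d$ and $\|\Delta\|_\infty\le\varepsilon$, then an efficient learner can achieve error $O(\varepsilon\sqrt d)$ and in general not much less. They point out that the hard feature matrices are common, since random ones will do.

The hard *rewards*, however, are very special. In their construction $\theta$ is a small multiple of a single feature vector. Does the blowup affect a substantial part of the hypothesis class, or only a thin subset?

We answer this by measuring the volume of the hard parameters, while $\Phi$ and $\Delta$ remain worst-case. Let $p^*_\lambda$ be the fraction of parameters on which the best learner with a polynomial query budget can be forced to make an error above $\lambda\varepsilon$, for the worst feature matrix. For $13\le\lambda\le\sqrt d/\operatorname{polylog}(d)$ we prove that

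$$
\log\frac1{p^*_\lambda}=\widetilde\Theta\Big(\lambda^2\log\frac{\lambda}{\varepsilon d^2}\Big)\qquad\text{whenever }\varepsilon\le \frac{c\lambda}{d^2},
$$

where only powers of $\log d$ are hidden. At a value of $\varepsilon$ just $O(\log^3d)$ times larger than this threshold, $p^*_\lambda\ge4/5$. Thus the blowup is typically a constant when $\varepsilon\ll d^{-2}$, and can typically be almost $\sqrt d$ when $\varepsilon\approx d^{-3/2}$.

Section 2 makes the question precise. Sections 3 and 4 give the lower and upper bounds. Sections 5 and 6 treat regret minimisation and reinforcement learning.

**Related work.** For general features, the known guarantees retain the factor $\sqrt d$, both for regret (Foster et al., 2020) and for planning (Weisz et al., 2022). Improvements rely on extra structure, such as sparsity (Dong and Yang, 2023), spectral properties of a kernel (Maran and Szepesvári, 2026), or errors proportional to the suboptimality gaps (Liu et al., 2023).

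Two works are closer to ours in that they single out favourable rewards. Zhang et al. (2023) assume a minimum gap of order $\varepsilon\sqrt d$. With many actions, this can fail for every parameter. Banerjee and Gopalan (2023) describe a region of rewards on which standard algorithms have sublinear regret despite misspecification. We know of no earlier bound on the volume of the hard rewards that is uniform over feature matrices.

That random objectives rarely have near-ties is the idea behind the isolation lemma (Mulmuley et al., 1987) and its use in smoothed analysis (Beier and Vöcking, 2006). Those results use integrality of the feasible set. In convex analysis, the points where a subdifferential has dimension $j$ form a set of codimension at least $j$ (Anderson and Klee, 1952; Alberti et al., 1992). Carlier et al. (2024) give a finite-scale version for $j=1$. Our main geometric tool, Lemma 4.2, is a finite-scale estimate for all $j$, with the dependence on $d$ needed to locate the threshold.

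**Notation.** The Euclidean norm is $\|\cdot\|$, its unit ball is $B$, and $\|x\|_M^2=x^\top Mx$. The letters $c,C$ denote positive universal constants. For a finite set $X\subset\mathbb R^d$ and a parameter $\theta$, let

$$
h(\theta)=\max_{x\in X}\langle x,\theta\rangle,\qquad \operatorname{gap}(x)=h(\theta)-\langle x,\theta\rangle .
$$

A maximiser is denoted by $x^*$, and is unique for almost every $\theta$. When $X$ is the action set, as it is by default, we write $a^*$.

## 2 Problem setup

Let $d\ge3$ and let $\Phi\in\mathbb R^{k\times d}$ have rank $d$ and distinct rows. Actions are identified with the set $\mathcal A$ of rows. The reward vector is $\mu=\Phi\theta+\Delta$ with $\|\Delta\|_\infty\le\varepsilon$. A learner knows $\Phi$ and $\varepsilon$, reads at most $q$ entries of $\mu$, and outputs an action $\hat a$. It may adapt and randomise. Its *error* is $\max_a\mu_a-\mu_{\hat a}$. We write $L=\log(qd)$.

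The parameters whose linear rewards lie in $[-1,1]$ form the convex body

$$
\Theta=\{\theta\in\mathbb R^d:\|\Phi\theta\|_\infty\le1\}.
$$

Relative volume in $\Theta$ does not depend on the basis chosen for the features.

**Definition 2.1.** A parameter $\theta$ is *$\lambda$-bad* for a learner if, for some $\Delta$ with $\|\Delta\|_\infty\le\varepsilon$, its error on $\Phi\theta+\Delta$ exceeds $\lambda\varepsilon$ with probability at least $1/3$. The relative volume in $\Theta$ of the $\lambda$-bad parameters is denoted by $p_\lambda$.

Our upper bounds exhibit measurable supersets of the bad set and our lower bounds measurable subsets, so its measurability plays no role.

For the upper bounds we use an approximate Kiefer–Wolfowitz design (Todd, 2016; see Lattimore et al., 2020, Theorem 4.4). There is a distribution $\rho$ on $\mathcal A$, supported on $q_0=O(d\log\log d)$ actions, such that $G=\sum_a\rho(a)aa^\top$ satisfies $\|a\|^2_{G^{-1}}\le2d$ for all $a\in\mathcal A$. In Sections 4–6 the basis is chosen so that $G=I$. Then

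$$
\mathcal A\subset\sqrt{2d}\,B,\qquad B\subset\sqrt{2d}\,\Theta,\qquad \|u\|\le\max_{a\in\operatorname{supp}\rho}|\langle a,u\rangle|\quad\text{for all }u. \tag{1}
$$

The next lemma says that points far from the maximiser usually have a large gap. It is used for both lower and upper bounds, and is proved in Appendix A. For $\tau>0$ define

$$
\kappa_\tau(\theta)=\max_{x\in X}\big(\tau\|x-x^*\|-\operatorname{gap}(x)\big)\ge0 .
$$

**Lemma 2.2.** *Let $X\subset RB$ be finite, let $\theta$ be uniform on a convex body $\Omega$ containing a ball of radius $1/R$, and let $Z$ be an independent standard Gaussian vector. Then for all $t,\tau>0$,*

$$
\mathbb E[h(\theta+tZ)-h(\theta)]\le \tfrac12t^2dR^2\qquad\text{and}\qquad \mathbb E[\kappa_\tau(\theta)]\le2\tau^2dR^2 .
$$

## 3 Negative results

All three lower bounds use the misspecification to make the true parameter look like a reference parameter $\theta^0$. Fix the learner's random seed, and call its execution on $\Phi\theta^0$ the *reference run*.

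**Lemma 3.1.** *For any $\theta,\theta^0$ there is a $\mu$ with $\|\mu-\Phi\theta\|_\infty\le\varepsilon$ and the following property. If every query $a$ of the reference run satisfies $|\langle a,\theta-\theta^0\rangle|\le\varepsilon$, and that run outputs $\hat a^0$, then the error on $\mu$ is at least $\operatorname{gap}(\hat a^0)-2\varepsilon$, with the gap computed under $\theta$.*

*Proof.* Set $\mu_a=\langle a,\theta^0\rangle$ if $|\langle a,\theta-\theta^0\rangle|\le\varepsilon$, and $\mu_a=\langle a,\theta\rangle$ otherwise. Under the hypothesis, the run on $\mu$ coincides with the reference run. ∎

The first result shows that most parameters can be bad once $\varepsilon$ is slightly larger than $\lambda/d^2$.

**Theorem 3.2.** *There is a universal constant $C$ such that if $\lambda\ge1$ and*

$$
\frac{C\lambda L^3}{d^2}\le\varepsilon\le\frac1{C\lambda d},
$$

*then for some feature matrix every learner with $q$ queries has $p_\lambda\ge4/5$.*

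The range is non-empty for all $\lambda\le\sqrt{d/L^3}/C$. The idea is to move each parameter slightly against its own best action. This maps most of $\Theta$ into a set of much smaller volume, so many parameters with different best actions collide. We then show that colliding parameters are hard to distinguish.

We use a theorem of Böröczky and Wintsche (2003): for $d\ge4$ and any acute angle $\varphi$, the sphere $S^{d-1}$ can be covered by caps of angular radius $\varphi$ so that no point is covered more than $400d\log d$ times.

*Proof.* Set

$$
\delta=3\lambda\varepsilon,\quad r=\sqrt{400\delta d},\quad M=800d\log d,\quad N=50(2q+1)M,\quad \eta=\frac{2\log(50N)}d .
$$

Since $\eta=O(L/d)$, for large enough $C$ the hypothesis implies

$$
d\ge5,\qquad r\le\tfrac14,\qquad\eta\le\tfrac18,\qquad 3r\eta^{3/2}\le\varepsilon. \tag{2}
$$

*Step 1: the actions.* Let $\mathcal A$ consist of the centres of the covering with $\varphi=\arcsin r$, together with their negatives. Then

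$$
\sqrt{1-r^2}\,\|\theta\|\le h(\theta)\le\|\theta\|\qquad\text{and}\qquad\Theta=\{h\le1\}\supset B.
$$

If a unit vector $a$ satisfies $\|a-w\|\le r$, then $w\neq0$ and $\langle a,w\rangle\ge(1-r^2+\|w\|^2)/2\ge\sqrt{1-r^2}\,\|w\|$. Hence

$$
\text{every Euclidean ball of radius $r$ contains at most $M$ actions.}\tag{3}
$$

Let $\theta$ be uniform on $\Theta$. Let $\Gamma\subset\Theta$ be the set on which $a^*$ is unique, $h(\theta)\ge1/2$, and every action with gap at most $\delta$ is within distance $r$ of $a^*$. If the last condition fails, then $\kappa_{2\delta/r}(\theta)\ge\delta$. By Lemma 2.2 with $R=1$ and Markov's inequality,

$$
\mathbb P(\theta\notin\Gamma)\le2^{-d}+8\delta d/r^2=2^{-d}+1/50 .
$$

*Step 2: collisions.* For $\theta\in\Gamma$ put $\tilde\theta=\theta-\eta a^*$. The points $\theta$ and $\tilde\theta$ are at the same distance from the line spanned by $a^*$, and this distance is at most $r\|\theta\|$. Also $\|\tilde\theta\|\ge(1-2\eta)\|\theta\|$ and $\langle a^*,\tilde\theta\rangle>0$. Therefore

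$$
\angle(a^*,\tilde\theta)\le\arcsin r',\qquad\text{where } r'=\frac r{1-2\eta}\le\frac13. \tag{4}
$$

A best action $b$ for $\tilde\theta$ is within angle $\arcsin r$ of $\tilde\theta$, and so within angle $\pi/3$ of $a^*$. It follows that

$$
h(\tilde\theta)=\langle b,\theta\rangle-\eta\langle b,a^*\rangle\le1-\eta/2 .
$$

Let $\mathcal S(\tilde\theta)$ be the set of actions $a$ such that $\tilde\theta+\eta a$ lies in $\Gamma$ and has best action $a$. The map $\theta\mapsto\tilde\theta$ is a translation on each region where $a^*$ is constant. On $\Gamma$, the pair $(\tilde\theta,a^*)$ therefore has density $\mathbf 1\{a\in\mathcal S(\tilde\theta)\}/\operatorname{vol}\Theta$. In particular, $a^*$ is uniform on $\mathcal S(\tilde\theta)$ given $\tilde\theta$, and

$$
\mathbb P\big(\theta\in\Gamma,\ |\mathcal S(\tilde\theta)|<N\big)\le N(1-\eta/2)^d\le1/50 .
$$

*Step 3: each query exposes few candidates.* Fix $\tilde\theta$ with $|\mathcal S(\tilde\theta)|\ge N$. By (4), $\mathcal S(\tilde\theta)$ lies in the ball of radius $r'$ about $z=\sqrt{1-r'^2}\;\tilde\theta/\|\tilde\theta\|$. Let $\tau=3r\sqrt\eta$. Since $\eta\le1/8$, we have $r'^2-\tau^2\le r^2$. For any unit vector $b$, a candidate $a\in\mathcal S(\tilde\theta)$ with $\langle b,a-z\rangle>\tau$ satisfies

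$$
\|a-z-\tau b\|^2\le r'^2-\tau^2\le r^2 .
$$

By (3), at most $2M$ candidates have $|\langle b,a-z\rangle|>\tau$.

Apply Lemma 3.1 with $\theta^0=\tilde\theta+\eta z$. Then $\theta-\theta^0=\eta(a^*-z)$, and $\eta\tau\le\varepsilon$ by (2). Given $\tilde\theta$, the reference run is independent of $a^*$. So, except with probability $(2q+1)M/N=1/50$, all its queries satisfy the hypothesis of the lemma and its output is more than $r$ away from $a^*$. By the definition of $\Gamma$, the error then exceeds $\delta-2\varepsilon\ge\lambda\varepsilon$.

Overall, the error exceeds $\lambda\varepsilon$ with probability at least $1-2^{-d}-3/50\ge9/10$. This probability is at most $p_\lambda+(1-p_\lambda)/3$, which gives the claim. ∎

Below the threshold the bad set can shrink, but only at a limited rate.

**Proposition 3.3.** *Let $\mathcal A=\{\pm1\}^d$, $\lambda\ge1$ and $j=\lceil200\lambda^2\log(8q+8)\rceil$. If $j\le d$ and $\varepsilon\le\lambda/d^2$, then every learner with $q$ queries has*

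$$
p_\lambda\ge\Big(\frac{\varepsilon d^2}{3j^2}\Big)^{j}.
$$

A learner is *non-adaptive* if it chooses all its queries before seeing any reward, as least squares on a fixed design does. For such learners the rate does not improve with $\lambda$.

**Proposition 3.4.** *If $1\le\lambda\le c\sqrt{d/L}$, then there are a feature matrix $\Phi$ and a constant $c_\Phi>0$ such that, for all sufficiently small $\varepsilon$, every non-adaptive learner with $q$ queries has $p_\lambda\ge c_\Phi\,\varepsilon$.*

These two propositions are proved in Appendices B and C.

## 4 Positive result

The lower bounds are nearly attained by querying the design and then acting optimistically.

> **Algorithm 1.**
> 1. Query every action in the support of $\rho$.
> 2. For $t=1,\dots,2d$: let $(a_t,\vartheta_t)$ maximise $\langle a,\vartheta\rangle$ over all $a\in\mathcal A$ and all $\vartheta\in\mathbb R^d$ with $|\langle b,\vartheta\rangle-\mu_b|\le\varepsilon$ for every action $b$ queried so far. Query $a_t$.
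> 3. Return the queried action with the largest observed reward.

The feasible set in step 2 is compact and contains $\theta$. Each maximisation amounts to $k$ linear programs.

**Theorem 4.1.** *For every feature matrix, Algorithm 1 makes at most $q_0+2d$ queries and satisfies, for every integer $j\ge1$,*

$$
p_{13\sqrt j}\le\Big(\frac{2400\,\varepsilon d^2}{\sqrt j}\Big)^{j}.
$$

*Moreover, its error never exceeds $13\varepsilon\sqrt{d+1}$.*

Taking $j=\lfloor\lambda^2/169\rfloor$ gives the form stated in the abstract. The constants have not been optimised.

The proof studies the set of near-optimal points of the convex hull,

$$
K_\delta(\theta)=\{x\in\operatorname{conv}X:\operatorname{gap}(x)\le\delta\}.
$$

We measure its extent in $j$ dimensions by

$$
D_j(\theta,\delta)=\max_{x_0,\dots,x_j\in K_\delta(\theta)}\det\big(\langle x_i-x_0,\,x_l-x_0\rangle\big)_{i,l=1}^j .
$$

The first lemma shows that $D_j$ is rarely large. The second shows that the algorithm succeeds when it is small.

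**Lemma 4.2.** *Let $X$, $R$, $\Omega$ and $\theta$ be as in Lemma 2.2. For $1\le j\le d$ and $\delta>0$,*

$$
\mathbb E[D_j(\theta,\delta)]\le2e^{d\sqrt{2\delta}}\,\big(6e^2\delta dR^2\big)^j .
$$

For exact ties, the classical argument observes that the sets $\theta+t\,\partial h(\theta)$ are disjoint and compares volumes. For near-ties the corresponding sets overlap, so we replace them by a family of probability densities.

*Proof.* Let $\beta=j/\delta$ and $s=\delta/(dR^2)$. For $y\in\mathbb R^d$, let $f_y$ be the probability density on $\mathbb R^d$ with

$$
f_y(v)\propto\exp\Big(-\beta h(v)-\frac{\|v-y\|^2}{2s}\Big).
$$

Put $Y=\Omega+(s\beta R+\sqrt{2ds})B$. Since $\Omega$ is convex and contains a ball of radius $1/R$, the set $Y$ lies in a translate of $(1+j/d+\sqrt{2\delta})\,\Omega$. By Fubini's theorem,

$$
\int_\Omega\int_Yf_y(\theta)\,dy\,d\theta\le\operatorname{vol}Y\le e^{j+d\sqrt{2\delta}}\operatorname{vol}\Omega. \tag{5}
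$$

We now bound the inner integral from below. Fix $\theta\in\Omega$ with $D=D_j(\theta,\delta)>0$, attained at $x_0,\dots,x_j$. Let $b_i=x_i-x_0$ and $W=\operatorname{span}(b_1,\dots,b_j)$. For $t\in[-1,1]^j$, the point

$$
x(t)=x_0+\frac1{2j}\sum_{i=1}^j(1+t_i)b_i
$$

belongs to $K_\delta(\theta)$ by convexity. Maximising $\langle x(t),\theta+u\rangle$ over $t$ shows that, for every $u\in\mathbb R^d$,

$$
h(\theta+u)-h(\theta)\ge-\delta+\langle x(0),u\rangle+\frac1{2j}\sum_i|\langle b_i,u\rangle|. \tag{6}
$$

Consider the points $y=\theta+s\beta x(t)+z$ with $t\in(-1,1)^j$, $z\in W^\perp$ and $\|z\|^2\le2ds$. They all lie in $Y$. By (6),

$$
\begin{aligned}
\frac1{f_y(\theta)}
&=\int\exp\Big(-\beta\big(h(\theta+u)-h(\theta)\big)+\frac{\langle y-\theta,u\rangle}s-\frac{\|u\|^2}{2s}\Big)du\\
&\le e^{j}\int\exp\Big(-\frac\beta{2j}\sum_i\big(|\langle b_i,u\rangle|-t_i\langle b_i,u\rangle\big)+\frac{\langle z,u\rangle}s-\frac{\|u\|^2}{2s}\Big)du .
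\end{aligned}
$$

Split $u$ into its components in $W$ and $W^\perp$, and drop the $W$-component from $\|u\|^2$. This increases the integrand and makes the integral factorise. On $W$, use the coordinates $\langle b_i,u\rangle$, whose Jacobian is $\sqrt D$. On $W^\perp$, the integral is Gaussian. We obtain

$$
\frac1{f_y(\theta)}\le\frac{e^j}{\sqrt D}\Big(\prod_{i=1}^j\frac{4j}{\beta(1-t_i^2)}\Big)(2\pi s)^{(d-j)/2}e^{\|z\|^2/(2s)} .
$$

The map $(t,z)\mapsto y$ is injective, with Jacobian $(s\beta/2j)^j\sqrt D$. We have $\int_{-1}^1(1-t^2)\,dt=4/3$. By Markov's inequality, the centred Gaussian on $W^\perp$ with covariance $sI$ gives mass at least $1/2$ to $\{\|z\|^2\le2ds\}$. Therefore

$$
\int_Yf_y(\theta)\,dy\ge\frac{e^{-j}D}2\Big(\frac{s\beta}{2j}\cdot\frac\beta{4j}\cdot\frac43\Big)^j=\frac{e^{-j}D}{2\,(6\delta dR^2)^j}.
$$

Substituting this into (5) proves the lemma. ∎

The next proof combines the triangular structure of optimistic queries (Russo and Van Roy, 2013; Van Roy and Dong, 2019) with the log-determinant potential used to compute optimal designs (Todd, 2016).

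**Lemma 4.3.** *Let $j\ge1$ be an integer and $\delta=11\varepsilon\sqrt j$. If $D_j(\theta,\delta)<j^j$, then for every $\Delta$ with $\|\Delta\|_\infty\le\varepsilon$ the error of Algorithm 1 is at most $\delta+2\varepsilon$.*

*Proof.* For as long as possible, pick points $x\in K_\delta(\theta)$ such that $x-a^*$ is at distance at least $\sqrt j$ from the span of the earlier differences. A Gram determinant is the product of the squares of these distances, so at most $j-1$ points are picked. Together with $a^*$ they span a subspace $W$ with

$$
\dim W\le j,\qquad a^*\in W,\qquad \operatorname{dist}(x,W)\le\sqrt j\quad\text{for all }x\in K_\delta(\theta). \tag{7}
$$

It suffices to show that $\operatorname{gap}(a_t)\le\delta$ for some $t$. Suppose not, and define

$$
u_t=\vartheta_t-\theta,\qquad\omega_t=\delta/\operatorname{gap}(a_t)\in(0,1),\qquad v_t=\omega_ta_t .
$$

Both $\theta$ and $\vartheta_t$ fit the earlier observations within $\varepsilon$, and $\langle a_t,\vartheta_t\rangle\ge h(\theta)$ by optimism. Using (1),

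$$
\|u_t\|\le2\varepsilon,\qquad|\langle v_s,u_t\rangle|\le2\varepsilon\quad(s<t),\qquad\langle v_t,u_t\rangle\ge\delta. \tag{8}
$$

The point $v_t+(1-\omega_t)a^*$ lies in $K_\delta(\theta)$, so (7) gives $\operatorname{dist}(v_t,W)\le\sqrt j$.

Let $\eta=1/(2j)$ and define

$$
\Sigma_1=0,\qquad\Sigma_{t+1}=\frac{\Sigma_t+\eta v_tv_t^\top}{1+\eta},\qquad F_t=\log\det(I+\Sigma_t).
$$

Each $\Sigma_t$ is a non-negative combination of the matrices $v_sv_s^\top$, $s<t$, with total weight at most one. This has three consequences.

* First, $F_t\le\operatorname{tr}\Sigma_t\le2d$.
* Second, $\|u_t\|^2_{I+\Sigma_t}\le8\varepsilon^2$ by (8). Cauchy–Schwarz then gives $\|v_t\|^2_{(I+\Sigma_t)^{-1}}\ge\delta^2/(8\varepsilon^2)=121j/8$.
* Third, the trace of $\Sigma_t$ on $W^\perp$ is at most $j$. Its eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ therefore satisfy $\sum_{i>j}\sigma_i\le j$, and hence $\sum_i\sigma_i/(1+\sigma_i)\le2j$.

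By the matrix determinant lemma and the second point,

$$
\log\det\big(I+(1+\eta)\Sigma_{t+1}\big)=F_t+\log\big(1+\eta\|v_t\|^2_{(I+\Sigma_t)^{-1}}\big)\ge F_t+\log\frac{137}{16}>F_t+2 .
$$

By the third point, applied to $\Sigma_{t+1}$, the left-hand side is at most $F_{t+1}+2j\eta=F_{t+1}+1$. Thus $F_{t+1}>F_t+1$ for every $t\le 2d$. This gives $F_{2d+1}>2d$, contradicting the first point. ∎

*Proof of Theorem 4.1.* Let $\delta=11\varepsilon\sqrt j$, so that $\delta+2\varepsilon\le13\varepsilon\sqrt j$. If $j>d$, then $D_j=0$ and Lemma 4.3 applies to every $\theta$. This proves the last claim, and also the bound for such $j$.

For $j\le d$ we may assume $2400\varepsilon d^2\le\sqrt j$, since otherwise the bound is trivial. Then $d\sqrt{2\delta}\le j/6$. By Lemma 4.3, Markov's inequality and Lemma 4.2 with $R^2=2d$,

$$
p_{13\sqrt j}\le\mathbb P\big(D_j(\theta,\delta)\ge j^j\big)\le2e^{j/6}\Big(\frac{132e^2\varepsilon d^2}{\sqrt j}\Big)^j\le\Big(\frac{2400\,\varepsilon d^2}{\sqrt j}\Big)^j. \qquad∎
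$$

**Discussion.** Theorem 4.1 and Proposition 3.3 give the estimate displayed in the introduction, for any budget with $q_0+2d\le q\le\operatorname{poly}(d)$. Informally, a blowup by $\lambda$ needs about $\lambda^2$ independent near-ties among the best actions, and each one costs a factor of order $\varepsilon$ in volume. Proposition 3.4 shows that only adaptive learners can exploit this, although a fixed design is nearly optimal in the worst case.

**Average error.** Integrating the tail in Theorem 4.1 gives

$$
\mathbb E_\theta\Big[\sup_\Delta\ \text{error}\Big]=O\big(\min\{\varepsilon\sqrt d,\ \varepsilon+\varepsilon^2d^2\}\big).
$$

The second term in the minimum is the relevant one when $\varepsilon\le d^{-3/2}$. In that whole range the bound is optimal up to a factor $O(L^3)$. Indeed, if $\varepsilon d^2\ge CL^3$, apply Theorem 3.2 with $\lambda=\varepsilon d^2/(CL^3)$. Otherwise it suffices to force an error of order $\varepsilon$. For this, replace each action by $4q$ nearly identical copies and add $\varepsilon$ to a random copy of the best one.

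**Smoothed rewards.** The algorithm never uses $\Theta$, and Lemma 4.2 only requires an inscribed ball. By rescaling, Theorem 4.1 therefore holds for the uniform distribution on $\theta_0+\sigma\Theta$, with $\varepsilon d^2$ replaced by $\varepsilon d^2/\sigma$. Here $\theta_0$ and $\sigma>0$ are arbitrary and unknown to the learner. This is a smoothed guarantee in the sense of Spielman and Teng (2004), where the perturbation changes no linear reward by more than $\sigma$.

## 5 Misspecified linear bandits

Now the learner plays actions $X_1,\dots,X_n$ and observes each $\mu_{X_t}$ with independent standard Gaussian noise. Its regret is $R_n=\mathbb E\sum_{t=1}^n(\max_a\mu_a-\mu_{X_t})$. The worst-case guarantee for arbitrary action sets is $\widetilde O(d\sqrt n)+O(\varepsilon n\sqrt d)$ (Foster et al., 2020).

Consider the following explore-then-commit algorithm, which does not need to know $\varepsilon$. Let $m=2d\sqrt n$. Play each $a\in\operatorname{supp}\rho$ exactly $\lceil m\rho(a)\rceil$ times, and let $\bar Y_a$ be its average reward. Put $\hat\theta=\sum_a\rho(a)\bar Y_aa$, and play a maximiser $\hat a$ of $\langle a,\hat\theta\rangle$ in all remaining rounds.

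Rusmevichientong and Tsitsiklis (2010) obtained regret of order $d\sqrt n$ for a phased version of this strategy, assuming a correct model and a strongly convex action set. On average over $\theta$, no curvature is needed.

**Proposition 5.1.** *For every feature matrix and $\theta$ uniform on $\Theta$,*

$$
\mathbb E_\theta\Big[\sup_\Delta R_n\Big]\le8d\sqrt n+2q_0+2\varepsilon n+32\varepsilon^2d^2n .
$$

*Proof.* Since $G=I$, we have $\hat\theta=\theta+u+\xi$. Here $u=\sum_a\rho(a)\Delta_aa$ has norm at most $\varepsilon$ by Cauchy–Schwarz. The vector $\xi$ is centred Gaussian with covariance at most $I/m$, and does not depend on $\theta$ or $\Delta$. The choice of $\hat a$ gives $\operatorname{gap}(\hat a)\le\langle\hat a-a^*,u+\xi\rangle$. Hence

$$
\begin{aligned}
2\operatorname{gap}(\hat a)&\le\big[4\langle\hat a-a^*,u\rangle-\operatorname{gap}(\hat a)\big]+\big[4\langle\hat a-a^*,\xi\rangle-\operatorname{gap}(\hat a)\big]\\
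&\le\kappa_{4\varepsilon}(\theta)+h(\theta+4\xi)-h(\theta)-4\langle a^*,\xi\rangle .
\end{aligned}
$$

The last line does not involve $\Delta$. By Jensen's inequality, raising the covariance of $\xi$ to $I/m$ can only increase $\mathbb E[h(\theta+4\xi)]$. Lemma 2.2 with $R^2=2d$ now gives

$$
\mathbb E\Big[\sup_\Delta\operatorname{gap}(\hat a)\Big]\le32\varepsilon^2d^2+8d^2/m .
$$

Exploration lasts at most $m+q_0$ rounds, each with gap at most $2$. In every round the regret exceeds the gap by at most $2\varepsilon$. Summing these contributions proves the claim. ∎

## 6 Reinforcement learning

Consider a finite MDP with transition kernel $P$, discount factor $\gamma$, horizon $H=1/(1-\gamma)$ and initial state $s_0$. The rows of $\Phi$ are now indexed by state-action pairs. For any pair, a generative model returns the reward and a sampled next state. The reward is $r=\Phi\theta+\Delta$ with $\theta\in\Theta$ and $\|\Delta\|_\infty\le\varepsilon\le1$.

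Since the reward varies, we need the features to remain good for every $\theta$. We assume the following, which holds in approximately linear MDPs (Jin et al., 2020).

**Assumption 6.1.** For every function $V$ on the states, $PV$ is within $\varepsilon\|V\|_\infty$ of the range of $\Phi$ in the maximum norm.

Let $\bar\varepsilon=\varepsilon H$. Every action-value function $Q^\pi=r+\gamma PV^\pi$ is then within $3\bar\varepsilon$ of the range of $\Phi$. This weaker property is the hypothesis of Lattimore et al. (2020). Under it, Weisz et al. (2022) achieve suboptimality $\widetilde O(\bar\varepsilon H\sqrt d)$ and prove a nearly matching lower bound.

**Theorem 6.2.** *Under Assumption 6.1, there is a planner that uses $\widetilde O(d^2\varepsilon^{-2}\log(2/\alpha))$ samples and has the following property. For every $\theta$ and $\Delta$, with probability at least $1-\alpha$ its policy $\hat\pi$ satisfies*

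$$
V^*(s_0)-V^{\hat\pi}(s_0)\le\bar\varepsilon H\,\Lambda(\theta),
$$

*where $\Lambda$ does not depend on $\Delta$ and has mean $O(1+\bar\varepsilon d^2)$ over $\Theta$.*

The idea is that an approximate solution of the Bellman equation is an exact solution for a nearby reward.

*Proof.* For $w\in\mathbb R^d$ let $V_w(s)=\max_a\langle\Phi(s,a),w\rangle$ and $e_w=\Phi w-r-\gamma PV_w$. The planner draws $m$ next states from each pair in $\operatorname{supp}\rho$ and forms the empirical kernel $\hat P$. It chooses $\hat w\in5H\Theta$ to minimise the maximum of $|\Phi w-r-\gamma\hat PV_w|$ over $\operatorname{supp}\rho$, and returns the greedy policy for $\Phi\hat w$.

In the norm $\|\Phi w\|_\infty$, the set $5H\Theta$ has an $(\bar\varepsilon/4)$-net of size at most $(1+40/\varepsilon)^d$. Take $m=\lceil C\varepsilon^{-2}(d\log(2/\varepsilon)+\log(q_0/\alpha))\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ we have $|(\hat P-P)V_w|\le\bar\varepsilon$ on $\operatorname{supp}\rho$ for all $w\in5H\Theta$. Assume this event holds.

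Some $w^*$ satisfies $\|\Phi w^*-Q^*\|_\infty\le3\bar\varepsilon$. Since $\|Q^*\|_\infty\le2H$, it lies in $5H\Theta$, and $\|e_{w^*}\|_\infty\le6\bar\varepsilon$. Hence $|e_{\hat w}|\le8\bar\varepsilon$ on $\operatorname{supp}\rho$. By Assumption 6.1, $e_{\hat w}=\Phi u+\Delta'$ with $\|\Delta'\|_\infty\le6\bar\varepsilon$. Then (1) gives $\|u\|\le14\bar\varepsilon$.

By the definition of $e_{\hat w}$, the function $\Phi\hat w$ solves the Bellman optimality equation for the reward $r+e_{\hat w}$. So $\hat\pi$ is optimal for that reward, which is within $7\bar\varepsilon$ of $\Phi(\theta+u)$. For each deterministic stationary policy $\pi$ started at $s_0$, let

$$
x_\pi=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\Phi(s_t,a_t).
$$

Take $X=\{x_\pi\}\subset\sqrt{2d}\,B$, a set that does not depend on the reward. Optimality of $\hat\pi$ gives $\langle x^*-x_{\hat\pi},\theta+u\rangle\le14\bar\varepsilon$. Therefore

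$$
\operatorname{gap}(x_{\hat\pi})\le14\bar\varepsilon+14\bar\varepsilon\|x_{\hat\pi}-x^*\|\le14\bar\varepsilon+\tfrac12\big(\operatorname{gap}(x_{\hat\pi})+\kappa_{28\bar\varepsilon}(\theta)\big).
$$

Rearranging,

$$
V^*(s_0)-V^{\hat\pi}(s_0)\le H\big(\operatorname{gap}(x_{\hat\pi})+2\varepsilon\big)\le H\big(30\bar\varepsilon+\kappa_{28\bar\varepsilon}(\theta)\big).
$$

Set $\Lambda=30+\kappa_{28\bar\varepsilon}/\bar\varepsilon$ and apply Lemma 2.2. ∎

The minimisation defining $\hat w$ is not convex, so this theorem concerns sample complexity only.

## 7 Conclusions

For sufficiently accurate features, the $\sqrt d$ blowup is caused by a thin set of rewards. Up to logarithmic factors, a blowup by $\lambda$ can first become typical at $\varepsilon\approx\lambda/d^2$. Below that point it is confined to a set whose volume decays with exponent $\lambda^2$. The upper bound needs no assumption on the geometry of the features or on the number of actions.

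Several questions remain. Our bounds differ by a factor $\log q$ in the exponent and $L^3$ in the threshold. For $\varepsilon$ much larger than $d^{-3/2}$, we do not know whether the average error over $\Theta$ can still be of order $\varepsilon\sqrt d$. For regret and planning we have bounded only the mean, and it is open whether the tail of Theorem 4.1 can be attained there.

## A Proof of Lemma 2.2

Gaussian smoothing of a support function is standard in online learning (Abernethy et al., 2014). The integration by parts below is also used by Carlier et al. (2024).

For $s>0$, the function $h_s(v)=\mathbb E[h(v+\sqrt sZ)]$ is smooth and $R$-Lipschitz, and it solves the heat equation. With $\nu$ the outer normal of $\Omega$, the divergence theorem gives

$$
\frac{d}{ds}\int_\Omega h_s=\frac12\int_{\partial\Omega}\langle\nabla h_s,\nu\rangle\le\frac R2\operatorname{area}(\partial\Omega)\le\frac{dR^2}2\operatorname{vol}\Omega .
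$$

For the last step, let $v_0$ be the centre of the inscribed ball. Then $d\operatorname{vol}\Omega=\int_{\partial\Omega}\langle v-v_0,\nu\rangle\ge\operatorname{area}(\partial\Omega)/R$. Integrating over $s\in(0,t^2]$ proves the first claim.

For the second claim, fix $\theta$ and $x\in X$. Comparing $h(\theta+tZ)$ with the values of $x$ and $x^*$ gives

$$
h(\theta+tZ)-h(\theta)-t\langle x^*,Z\rangle\ge\big(t\langle x-x^*,Z\rangle-\operatorname{gap}(x)\big)\,\mathbf 1\{\langle x-x^*,Z\rangle>0\}.
$$

The expectation of the right-hand side over $Z$ is $t\|x-x^*\|/\sqrt{2\pi}-\operatorname{gap}(x)/2$. Take $t=\tau\sqrt{\pi/2}$ and maximise over $x$ to get

$$
\kappa_\tau(\theta)\le2\,\mathbb E_Z[h(\theta+tZ)-h(\theta)].
$$

By the first claim, $\mathbb E[\kappa_\tau(\theta)]\le\frac\pi2\tau^2dR^2\le2\tau^2dR^2$. ∎

## B Proof of Proposition 3.3

Here $\Theta$ is the unit $\ell_1$-ball. Let $\ell=\log(8q+8)$ and $\tau=\varepsilon/\sqrt{2j\ell}$. The hypotheses imply

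$$
10\varepsilon/j\le\tau\le j/d^2\qquad\text{and}\qquad j\tau/2\ge5\lambda\varepsilon .
$$

Let $\Gamma\subset\Theta$ consist of the parameters for which some set $J$ of $j$ coordinates has $|\theta_i|\in[\tau/2,\tau]$, while all other coordinates have $|\theta_i|>\tau$.

For a given $J$, the part of $\Gamma$ in the positive orthant contains the product of a cube of side $\tau/2$ and a simplex of volume $(1-d\tau)^{d-j}/(d-j)!$. The part of $\Theta$ in that orthant has volume $1/d!$. Hence

$$
\frac{\operatorname{vol}\Gamma}{\operatorname{vol}\Theta}\ge\binom dj\Big(\frac\tau2\Big)^j\frac{d!}{(d-j)!}(1-d\tau)^{d-j}\ge\Big(\frac{\tau d^2}{2e^2j}\Big)^j .
$$

Here we used $\binom dj\ge(d/j)^j$, $d!/(d-j)!\ge(d/e)^j$ and $(1-j/d)^{d-j}\ge e^{-j}$.

Let $\theta$ be uniform on $\Gamma$, and obtain $\theta^0$ by setting the coordinates in $J$ to zero. Given $\theta^0$, the magnitudes $|\theta_i|$ and the learner's seed, the signs on $J$ are independent and uniform. By Hoeffding's inequality, any fixed action satisfies $|\langle a,\theta-\theta^0\rangle|\le\varepsilon$ except with probability $2e^{-\ell}$. With probability at least $3/4$, this holds for all queries of the reference run and for its output $\hat a^0$. In that case

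$$
\operatorname{gap}(\hat a^0)\ge\sum_{i\in J}\big(|\theta_i|-\hat a^0_i\theta_i\big)\ge j\tau/2-\varepsilon .
$$

By Lemma 3.1 the error is then at least $5\lambda\varepsilon-3\varepsilon>\lambda\varepsilon$. So at least half of $\Gamma$ is $\lambda$-bad, and

$$
p_\lambda\ge\frac12\Big(\frac{5\varepsilon d^2}{e^2j^2}\Big)^j\ge\Big(\frac{\varepsilon d^2}{3j^2}\Big)^j. \qquad∎
$$

## C Proof of Proposition 3.4

We use the nearly orthogonal features of Du et al. (2020). Let $k=\max(6q,d)$ and $\alpha=1/(16\lambda)$. If $c$ is small enough, then with positive probability $k$ independent uniform unit vectors span $\mathbb R^d$ and have all pairwise inner products in $[-\alpha,\alpha]$. Take such vectors as the actions.

Let $a$ and $b$ be the two actions that the learner is least likely to query. With probability at least $1-2q/k\ge2/3$, it queries neither.

The ball $U$ of radius $1/20$ about $(a+b)/4$ lies in $\Theta$ and is symmetric about the hyperplane $(a-b)^\perp$. On $U$, every action other than $a$ and $b$ has gap at least $1/10$. Assume $4\lambda\varepsilon\le1/10$, and take $\theta\in U$ with

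$$
4\lambda\varepsilon\le\langle a-b,\theta\rangle\le8\lambda\varepsilon. \tag{9}
$$

Let $\theta'$ be its reflection in the hyperplane, and let $\theta^0=(\theta+\theta')/2$. For any action $x\notin\{a,b\}$,

$$
|\langle x,\theta-\theta^0\rangle|=|\langle x,\theta'-\theta^0\rangle|\le\frac{8\lambda\varepsilon\cdot2\alpha}{\|a-b\|^2}\le\varepsilon .
$$

So whenever $a$ and $b$ are not queried, Lemma 3.1 applies to both $\theta$ and $\theta'$ with the same reference run. Every action has gap at least $4\lambda\varepsilon$ under one of these two parameters. For one of them, therefore, the error is at least $2\lambda\varepsilon$ with probability at least $1/3$, and that parameter is $\lambda$-bad.

Reflection preserves volume, so the bad set has at least the volume of the slab (9) within $U$. For small $\varepsilon$, this is at least $c_\Phi\,\varepsilon\operatorname{vol}\Theta$. ∎
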